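# Limits of robust active learning with mislabelled binary responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logistic and probit regression when the linear predictor is wrong by at most $\epsilon$ in $L_2$ and the responses are mislabelled at an unknown constant rate. The target is the nonzero coefficient vector of the correctly labelled responses. The criterion is the local minimax prediction risk from $n$ labels, with the distribution of the predictors known. For $\epsilon=\tau/\sqrt n$ we determine when $n$ times this risk stays bounded as $n\to\infty$ and then $\tau\to\infty$, so that neither error leaves a bias. Under passive learning it never does, whatever the population. Under active learning it does exactly when one explicit population moment is finite and another is infinite, and we find the limit. For vanishing mislabelling this limit is the minimum loss of López-Fidalgo and Wiens (2022). We then take a positive mislabelling rate, one label per point, regressors with all moments, and a polynomial tail for the reciprocal of the link density. In this class we obtain the minimax exponents of both kinds of learning at every radius $n^{-u}$, $0<u<1/2$. In the best case active learning keeps the risk $n^{-1+o(1)}$ up to the radius $n^{-3/8}$, and in no case beyond it. At that radius the passive risk is at least of order $n^{-7/8}$.

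*MSC:* primary 62F35; secondary 62C20, 62K05.

*Keywords:* Identification at infinity; Logistic regression; Minimax lower bound; Mislabelling; Optimal subsampling; Probit regression.

## 1. Introduction and summary

A binary regression model is at best an approximation, and the responses to which it is fitted are often wrongly recorded. Copas (1988) and Carroll and Pederson (1993) developed methods for small rates of mislabelling, while Meyer and Mittag (2017) document large rates in economic data. When predictors are cheap and responses costly, one can also defend against such errors by choosing which responses to learn. This is active learning. The use of a simple random sample is passive learning.

López-Fidalgo and Wiens (2022), henceforth LW, extend the regression work of Nie et al. (2018). They allow a model error and a mislabelling rate $\gamma$, both of order $n^{-1/2}$. They find sampling and estimation weights under which neither error biases the weighted likelihood estimate, and obtain the least loss, $c_*^2$, among these. They also give unbiased weights for passive learning, with a larger loss.

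Their unbiasedness is relative to a parameter $\theta_0$ defined from the probabilities of the *recorded* responses. Their own expansion shows that $\theta_0$ differs, at first order in $\gamma$, from the parameter $\theta_\gamma$ that governs the *correct* responses. We ask whether both biases can be removed when $\theta_\gamma$ is the target, at what cost, and for how large a model error.

The difficulty is that a model error can imitate a change in $\gamma$. The imitation is hardest where the linear predictor is extreme, since there a discordant label is almost surely a mistake. The use of such points is an old idea. In econometrics it is called identification at infinity, and under random sampling it generally gives rates slower than $\sqrt n$ (Chamberlain, 1986; Khan and Tamer, 2010). Scott et al. (2013) and Menon et al. (2015) use it to estimate label noise.

The closest work known to us is that of Reeve and Kabán (2019). They derive tail-dependent minimax rates for passive nonparametric classification with unknown label noise. Hausman et al. (1998) estimate mislabelling rates in an exactly specified binary model. Fu and Ning (2026) prove that active sampling improves rates for rare events, also in an exactly specified model. We combine unknown mislabelling, model error and sequential design, and reach three conclusions.

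(i) No passive procedure removes both biases, in any population. An active procedure can do so if and only if condition (7) below holds, and we find the exact minimax loss (Theorem 1). Condition (7) requires an unbounded linear predictor, so it fails in each fixed finite population.

(ii) For a positive mislabelling rate there are two lower bounds that need no tail assumption (Theorem 2). Passive risk is at least of order $\epsilon/\sqrt n$ for small $\epsilon\gg n^{-1/2}$. Active risk is at least $\epsilon^{8/3+o(1)}$ if the population is non-atomic and the regressors have all moments.

(iii) Under these same conditions and a polynomial tail assumption, we find the minimax exponents at all radii $n^{-u}$, $0<u<1/2$ (Theorem 3). They show that the exponents in (ii) cannot be improved.

Section 2 sets out the model, and Section 3 gives the basic upper and lower bounds. The main results and an algorithm are in Section 4, examples in Section 5, and a discussion in Section 6. Proofs are in the Appendix.

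## 2. Model and labelling errors

The predictors $x\in\mathbb R^k$ have a known distribution $q$. We write $E$ for expectation under $q$, $E[Z;A]=E[Z1_A]$, and $\|\cdot\|_p$ for the $L_p(q)$ norm of the Euclidean length. The regressors $f(x)\in\mathbb R^d$ have a finite, positive definite moment matrix $M_q=E[ff']$. After a linear transformation we may take $M_q=I$. The influence measure of LW is then $s=|f|^2$, and their prediction loss is $|\hat\theta-\theta|^2$.

The link $G$ is the standard normal distribution function, or the logistic $G(z)=1/(1+e^{-\nu z})$ with $\nu>0$. In both cases the density $g$ is even, decreases on $[0,\infty)$ and has a bounded derivative. Moreover
$$
|g'(z)|\le C(1+|z|)g(z),\qquad c\le \frac{g(z)}{G(z)\{1-G(z)\}}\le C(1+|z|). \tag{1}
$$

A *model* is an index $\eta\in L_2(q)$ together with a mislabelling rate $\gamma\in[0,1/2)$. It specifies
$$
P(x)=\Pr(Y=1\mid x)=H_\gamma(\eta(x)),\qquad H_\gamma=(1-\gamma)G+\gamma(1-G).
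$$
The target is $\theta=E[f\eta]$ and the model error is $\psi=\eta-f'\theta$. These are the $\theta_\gamma$ and $\psi$ of LW.

Fix a centre $(\theta^\circ,\gamma^\circ)$ with $\theta^\circ\ne0$ and $0\le\gamma^\circ<1/2$. Let $\mathcal N(\epsilon)$ be the set of models with
$$
\|\psi\|_2\le\epsilon,\qquad |\gamma-\gamma^\circ|\le\epsilon,\qquad |\theta-\theta^\circ|\le\epsilon ,
$$
and put $\tau=\epsilon\sqrt n$. With $\gamma^\circ=0$ and $\tau$ fixed, this is the neighbourhood of LW, localized in $\theta$.

A *procedure* takes $n$ steps. At step $i$ it chooses weights $\pi_i\ge0$ with $E\pi_i=1$, possibly at random and using all earlier data. It draws $x_i$ from $\pi_iq$ and learns a conditionally independent response $Y_i$. It ends with an arbitrary estimate $\hat\theta$. It is *passive* if every $\pi_i\equiv1$. If $q$ is non-atomic then, almost surely, no point is queried twice. Define
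$$
R_n^{\rm act}(\epsilon)=\inf_{\text{procedures}}\ \sup_{\mathcal N(\epsilon)}\ \mathbb E|\hat\theta-\theta|^2 ,
$$
and define $R_n^{\rm pas}(\epsilon)$ by restricting the infimum to passive procedures. Then $R_n^{\rm act}\le R_n^{\rm pas}\le\epsilon^2$. Procedures may use the centre, which strengthens the lower bounds. Section 4.2 shows how to do without it in the setting of Theorem 3.

We need the following quantities, all evaluated at the centre:
$$
\beta=f'\theta^\circ,\quad g=g(\beta),\quad t=1/g,\quad D=2G(\beta)-1,\quad h=Dt,\quad \kappa=1-2\gamma^\circ,
$$
$$
P_\circ=H_{\gamma^\circ}(\beta),\quad \sigma^2=P_\circ(1-P_\circ),\quad \sigma_\infty^2=\gamma^\circ(1-\gamma^\circ),\quad \alpha=\kappa^2g^2/\sigma^2 .
$$
The function $h$ is that of LW, and so is $\alpha$ when $\gamma^\circ=0$. Writing $\eta=\beta+\phi$, we have
$$
\theta-\theta^\circ=E[f\phi],\qquad \|\phi\|_2^2=|\theta-\theta^\circ|^2+\|\psi\|_2^2 .
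$$
Positive constants $c,C$ may depend on $q$, $f$, $G$ and the centre, but not on $n$, $\epsilon$ or the level $T$ used below.

## 3. Bounds on the risk

Our upper bounds use estimates that are linear in the responses, with bias and variance balanced as in Donoho (1994) and Armstrong and Kolesár (2021). Let $A$ be a set on which $f$ and $t$ are bounded, and let $w$ be a bounded function with $E[wD]=1$. Put
$$
a=\kappa^{-1}\{ft1_A-E[fh;A]\,w\}. \tag{2}
$$
Draw the $x_i$ independently from $\pi q$, and set
$$
\hat\theta=\theta^\circ+\frac1n\sum_{i=1}^n\frac{a(x_i)}{\pi(x_i)}\{Y_i-P_\circ(x_i)\}. \tag{3}
$$
The first term of (2) gives a truncated one-step form of the LW estimate. The second corrects it by an estimate of $\gamma-\gamma^\circ$. Note that
$$
E[aD]=0,\qquad \kappa ga-f=-f1_{A^c}-E[fh;A]\,gw. \tag{4}
$$

**Lemma 1.** *With $C_G$ depending only on $G$, the risk of (3) on $\mathcal N(\epsilon)$ is at most*
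$$
C_G\left(\epsilon\|\kappa ga-f\|_2+\epsilon^2\|a\|_\infty\right)^2+W/n .
$$
*Here $W=\|a\|_2^2$ if $\pi\equiv1$, and $W=\|a\sigma\|_1\left(\|a\sigma\|_1+C_G\,\epsilon\|a/\sigma\|_\infty\right)$ if $\pi\propto|a|\sigma$.*

Our lower bounds use two pairs of models whose response probabilities differ only in the tail. Fix $T_0\ge1$ so large that $|\beta|\ge1$ on $\{t>T_0\}$ and $E[\beta D;t\le T_0]>0$. Let $T\ge T_0$. In each pair, model 1 has rate $\gamma^\circ$ and index $\beta+\phi$, and model 0 has index $\beta$.

**Pair I** hides a model error in the tail. Take $S\subset\{t>T\}$ and $z>0$. Put $\phi=z\,{\rm sgn}(\beta)1_S$, give model 0 the rate $\gamma^\circ$, and put $\omega=z/T$.

**Pair II** imitates mislabelling outside the tail. Take $S=\{t>T\}$, allowing $T=\infty$, and $0<\delta\le\kappa/4$. Define $\phi_\delta$ by $H_{\gamma^\circ}(\beta+\phi_\delta)=H_{\gamma^\circ+\delta}(\beta)$. Put $\phi=\phi_\delta1_{S^c}$, give model 0 the rate $\gamma^\circ+\delta$, and put $\omega=\delta$.

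Write $m=q(S)$ and $\Delta=|E[\beta\phi]|$. The two targets are at least $\Delta/|\theta^\circ|$ apart. Call a pair *admissible* if $\|\phi\|_2\le\epsilon/2$ and, for Pair II, $\delta\le\epsilon$. Both models then lie in $\mathcal N(\epsilon)$.

**Lemma 2.** *In either pair the response probabilities $P_0,P_1$ agree off $S$. On $S$, $|P_1-P_0|\le\omega$ and $P_0$ lies between $1/2$ and $P_1$. Further:*

*(i) In Pair I, $\|\phi\|_2=z\sqrt m$ and $\Delta\ge zm$.*

*(ii) In Pair II, $\|\phi\|_2^2\le\kappa^{-2}\delta^2E[h^2;S^c]$ and $\Delta\ge c\delta$.*

*(iii) For $T<\infty$ and $0<r\le\min(\epsilon,\kappa/4)$, some admissible Pair II has $\omega\le r$ and $\Delta\ge c\min\{r,\epsilon^2/(rT)\}$.*

**Lemma 3.** *Let $\gamma^\circ>0$. There is $c_0>0$ such that, for every admissible pair:*

*(i) $R_n^{\rm pas}(\epsilon)\ge c\Delta^2$ if $nm\omega^2\le1$;*

*(ii) $R_n^{\rm act}(\epsilon)\ge c\Delta^2$ if $n\omega^2\le1$;*

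*(iii) $R_n^{\rm act}(\epsilon)\ge c\Delta^2$ for all $n$, if $q$ is non-atomic and*
$$
\omega\le c_0,\qquad \omega E[\beta^2;S]\le c_0\min(\epsilon^2,\Delta). \tag{5}
$$

Parts (i) and (ii) are two-point bounds. For (iii) we reset the index to zero on a small, finely scattered part of $S$, which cancels the remaining difference between the two models. Fine-scale perturbations play a similar role in the lower bounds of Balakrishnan et al. (2023).

## 4. Removing both biases

If neither error leaves a bias, the normalized risk should not grow with the size of the errors. We therefore consider
$$
\mathcal L^{\rm act}=\lim_{\tau\to\infty}\liminf_{n\to\infty}\,nR_n^{\rm act}(\tau/\sqrt n)
$$
and the corresponding $\mathcal L^{\rm pas}$. Define
$$
V=\left(E\sqrt{s/\alpha}+\frac{\sigma_\infty}{\kappa}\,\bigl|E[fh]\bigr|\right)^2, \tag{6}
$$
where the second term is omitted if $\gamma^\circ=0$. If $\gamma^\circ>0$ and the first term is finite, then so is the second.

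**Theorem 1.** *(i) Suppose that*
$$
E\sqrt{s/\alpha}<\infty\qquad\text{and}\qquad E[h^2]=\infty. \tag{7}
$$
*Then $\mathcal L^{\rm act}=V$, and $\limsup_n nR_n^{\rm act}(\tau/\sqrt n)\le V$ for every $\tau$.*

*(ii) If (7) fails then $\mathcal L^{\rm act}=\infty$. If $E[h^2]<\infty$ then, moreover, $R_n^{\rm act}(\epsilon)\ge c\epsilon^2$ for all $n$ and all $\epsilon\le\kappa/4$.*

*(iii) For every population, $\mathcal L^{\rm pas}=\infty$.*

**Remarks:**

1. For $\gamma^\circ=0$, $V$ is the minimum loss $c_*^2$ of LW. No sequential design and no estimate can improve on it as $\tau\to\infty$. When it is finite, it can be attained for the parameter of the correct responses exactly when $E[h^2]=\infty$.

2. The reason for (iii) is clearest when $\gamma^\circ>0$. Separating mislabelling from model error requires $E[t^2]=\infty$. Unbiased passive weights have finite variance only if $E[|f|^2t^2]<\infty$. These requirements are incompatible. Active sampling weakens the second to $E[|f|t]<\infty$, which leaves room for both.

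3. The designs approaching $V$ use the weights $\sqrt{s/\alpha}$ of LW on the body of the population. They reserve a proportion $\sigma_\infty|E[fh]|/(\kappa\sqrt V)$ of the labels for points far out in the tail.

### 4.1. Larger neighbourhoods

We now let $\tau$ grow with $n$, and take a positive mislabelling rate. Two further assumptions are used where stated.

**Assumption (A1)** The distribution $q$ is non-atomic, and all moments of $|f|$ are finite.

**Assumption (A2)** For some $\lambda\in(0,\infty)$, $q(t>T)=T^{-\lambda+o(1)}$ as $T\to\infty$.

**Theorem 2.** *Let $\gamma^\circ>0$.*

*(i) For every population, $R_n^{\rm pas}(\epsilon)\ge c\,\epsilon/\sqrt n$ whenever $T_0/\sqrt n\le\epsilon\le\kappa/4$.*

*(ii) Under (A1), for each $\zeta>0$, $R_n^{\rm act}(\epsilon)\ge\epsilon^{8/3+\zeta}$ for all sufficiently small $\epsilon$ and all $n$.*

**Theorem 3.** *Let $\gamma^\circ>0$, assume (A1) and (A2), and let $\epsilon=n^{-u}$ with $0<u<1/2$.*

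*(i) Up to factors $n^{o(1)}$, the minimax risks are as follows.*

| Tail index | $R_n^{\rm act}(\epsilon)$ | $R_n^{\rm pas}(\epsilon)$ |
|---|---|---|
| $0<\lambda\le1$ | $n^{-1}\tau^{4(1-\lambda)/(2-\lambda)}+\epsilon^{4(1+\lambda)/(2+\lambda)}$ | $n^{-1}\tau^{2-\lambda}+\epsilon^{4(1+\lambda)/(2+\lambda)}$ |
| $1\le\lambda<2$ | $n^{-1}+\epsilon^{8/(2+\lambda)}$ | $n^{-1}\tau^{\lambda}+\epsilon^{8/(2+\lambda)}$ |
| $\lambda\ge2$ | $\epsilon^2$ | $\epsilon^2$ |

*(ii) Let $1<\lambda<2$. Then $nR_n^{\rm act}(\epsilon)\to V$ if $u>(2+\lambda)/8$, and $nR_n^{\rm act}(\epsilon)\to\infty$ if $u<(2+\lambda)/8$.*

**Remarks:**

4. At $\lambda=1$ the passive risk is $\epsilon n^{-1/2+o(1)}$ for $u\ge3/10$, and the active risk is $\epsilon^{8/3+o(1)}$ for $u\le3/8$. Thus both exponents in Theorem 2 are sharp.

5. In the setting of Theorem 3(ii), the radius $n^{-1/2}$ used by LW can be enlarged by a power of $n$ at no asymptotic cost. By Theorem 2(ii), no population satisfying (A1) allows the risk $n^{-1+o(1)}$ when $u<3/8$.

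### 4.2. Sampling and estimation without the centre

Let $K\subset\mathbb R^d\times(0,1/2)$ be a known compact set of values of $(\theta,\gamma)$. Let $\ell$ be the least number with $\ell\ge\log n$ and $E[|f|^2;|f|>\ell]\le n^{-2}$. Under (A1), $\ell=n^{o(1)}$. For $T>1/g(0)$ with $q(t>T)>0$, put
$$
A=\{t\le T,\ |f|\le\ell\},\qquad w=\frac{1_{\{t>T\}}}{D\,q(t>T)}. \tag{8}
$$

**Initialization.** Label a simple random sample of size $n_0=\lceil n/\log n\rceil$. Let $(\tilde\theta,\tilde\gamma)$ minimize $\sum_i\{Y_i-H_\gamma(f'(x_i)\theta)\}^2$ over a $1/n$-net of $K$ with $O(n^{d+1})$ points. Use it as the centre from now on.

**Weights.** Form $a$ from (2) and (8). Among the available levels $T=2^j/g(0)\le n$, $j\ge1$, choose one minimizing the bound of Lemma 1 for radius $\epsilon\log n$ and sample size $n-n_0$. If no level is available, report $\tilde\theta$.

**Estimation.** Draw the other $n-n_0$ points with $\pi\propto|a|\sigma$ (active) or $\pi\equiv1$ (passive), and compute (3) from them. Project the result onto a fixed ball containing every $\theta$ within distance 1 of those in $K$.

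**Corollary 1.** *Assume the conditions of Theorem 3 with $\lambda<2$. Suppose that $(\theta^\circ,\gamma^\circ)$ is in $K$, and is the only point of $K$ with $H_\gamma(f'\theta)=P_\circ$ almost everywhere. Then this procedure, which uses neither the centre nor $\lambda$, attains the rates of Theorem 3(i) uniformly on $\mathcal N(\epsilon)$. Its active form attains the limit $V$ in Theorem 3(ii).*

## 5. Examples

Under (A1) and (A2) with $\gamma^\circ>0$, Hölder's inequality shows that (7) holds for $1<\lambda<2$, and it fails for $\lambda<1$ or $\lambda>2$. When $\gamma^\circ=0$, (1) shows that $\alpha^{-1/2}$ equals $\sqrt t$ up to powers of $1+|\beta|$. The window is then $1/2<\lambda<2$.

**Probit regression with normal predictors.** Let $f=(1,x')'$ with $x$ standard normal, and let $\rho^2>0$ be the variance of $\beta$. Since $t=\sqrt{2\pi}\,e^{\beta^2/2}$, we have $\lambda=1/\rho^2$. Take $\gamma^\circ>0$. Active learning removes both biases when $1/2<\rho^2<1$. It cannot do so for a weaker signal, $\rho^2<1/2$, or for a stronger one, $\rho^2>1$. At $\rho^2=1$ and $\epsilon=n^{-3/8}$,
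$$
R_n^{\rm act}=n^{-1+o(1)},\qquad R_n^{\rm pas}=n^{-7/8+o(1)} .
$$

**Logistic regression.** With normal predictors and a linear index, $E[h^2]<\infty$, so no design removes both biases. An interaction changes this. LW draw their simulated population from independent half-normal $x_1,x_2$, with regressors $(1,x_1,x_2,x_1x_2)'$. If the interaction has coefficient $\theta_4\ne0$, then under this distribution $\log q(|\beta|>z)\sim-z/|\theta_4|$, so $\lambda=1/(\nu|\theta_4|)$. At $\gamma^\circ=0$ the loss $c_*^2$ is therefore attainable for the correct responses when $1/2<\nu|\theta_4|<2$.

## 6. Discussion

For the parameter of the recorded responses, LW show that active and passive learning can both be unbiased, and differ by a constant factor. For the parameter of the correct responses, only active learning can remove both biases, and it can gain a power of $n$. It does so by labelling some points whose correct label is nearly certain, since these measure the error rate of the labeller.

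We have assumed a known population, a fixed dimension, and a mislabelling rate common to both classes and all predictors. The rates in Theorem 3(i) are determined only up to factors $n^{o(1)}$, and do not cover $\gamma^\circ=0$. Lemma 3(iii) relies on each point being labelled once. We do not determine the rates when independent responses can be obtained repeatedly at the same $x$.

## Appendix. Derivations

**Proof of Lemma 1.** Put $\delta=\gamma-\gamma^\circ$. On $\mathcal N(\epsilon)$ we have $|\delta|\le\epsilon$ and $\|\phi\|_2\le\sqrt2\,\epsilon$. By Taylor's theorem,
$$
P-P_\circ=(\kappa-2\delta)\{G(\beta+\phi)-G(\beta)\}-\delta D=\kappa g\phi-\delta D+{\rm rem},
$$
where $|{\rm rem}|\le C_G(\phi^2+|\delta\phi|)$. Hence $E|{\rm rem}|\le C_G\epsilon^2$, and also $\|P-P_\circ\|_2\le C_G\epsilon$. By (4), the bias of (3) is
$$
E[a(P-P_\circ)]-E[f\phi]=E[(\kappa ga-f)\phi]+E[a\,{\rm rem}],
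$$
which gives the first term of the bound.

Given $x$, the mean of $(Y-P_\circ)^2$ is $\sigma^2+(1-2P_\circ)(P-P_\circ)$. This is at most $\min(1,\sigma^2+|P-P_\circ|)$. Multiplying by $|a|^2/\pi$ and integrating bounds the second moment of each summand by $W$. □

**Proof of Lemma 2.** In Pair I, $\phi$ moves the index away from zero, and $g<1/T$ along the way. Also $|\beta|\ge1$ on $S$. All claims for this pair follow.

In Pair II, $P_1=P_0$ off $S$ by construction, while on $S$ we have $P_1=P_\circ$ and $P_0=P_\circ-\delta D$. The definition of $\phi_\delta$ reads
$$
G(\beta+\phi_\delta)=G(\beta)-\delta D/\kappa .
$$
So $\beta+\phi_\delta$ lies between $0$ and $\beta$, and $\beta\phi_\delta\le0$. On that interval the density lies between $g(\beta)$ and $g(0)$. Therefore
$$
\frac{\delta|D|}{\kappa g(0)}\le|\phi_\delta|\le\frac{\delta|h|}{\kappa}.
$$
This proves (ii), since $E[\beta D;S^c]\ge E[\beta D;t\le T_0]>0$.

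Off $S$ we have $|h|\le2g(0)T|\beta|$. Thus $\phi_\delta^2\le C\delta T|\beta\phi_\delta|$ there, and $\|\phi\|_2^2\le C\delta T\Delta$. The norm $\|\phi\|_2$ is continuous in $\delta$ and vanishes at $0$. Take the largest $\delta\le r$ with $\|\phi\|_2\le\epsilon/2$. Either $\delta=r$, and then $\Delta\ge cr$, or $\|\phi\|_2=\epsilon/2$, and then $\Delta\ge c\epsilon^2/(rT)$. This proves (iii). □

**Proof of Lemma 3.** We use the following two-point bound (Tsybakov, 2009, Theorem 2.2). If the laws of the data under two models have Kullback–Leibler divergence at most $L$, and the targets are a distance $b$ apart, then the larger of the two risks is at least $e^{-L}b^2/16$.

The divergence contributed by one label at $x$ is at most
$$
\frac{(P_1-P_0)^2}{P_1(1-P_1)}\le\frac{\omega^2}{\sigma_\infty^2}\,1_S(x).
$$
By the chain rule the total is at most $n\omega^2/\sigma_\infty^2$ for any procedure, and $nm\omega^2/\sigma_\infty^2$ for a passive one. This proves (i) and (ii).

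For (iii), let $p=(P_1-P_0)/(P_1-1/2)$ on $S$, and $p=0$ elsewhere. Since $|P_1-1/2|\ge c$ on $S$, Lemma 2 gives $0\le p\le\min(1,C\omega)$. Also
$$
(1-p)P_1+p/2=P_0 .
$$
Because $q$ is non-atomic, each dyadic cube $Q$ of side $2^{-j}$ has a subset of mass $E[p;Q]$. Let $F_j$ be the union of these subsets. Linear combinations of indicators of dyadic cubes are dense in $L_1(q)$, so
$$
E[Z;F_j]\to E[Zp]\qquad\text{for every }Z\in L_1(q).
$$

Modify model 1 by setting its index to zero on $F_j$. Its perturbation becomes $\phi_j=\phi1_{F_j^c}-\beta1_{F_j}$, and
$$
\|\phi_j\|_2^2\to E[(1-p)\phi^2+p\beta^2],\qquad E[\beta\phi_j]\to E[(1-p)\beta\phi]-E[p\beta^2].
$$
In both pairs $\beta\phi$ has constant sign. So (5), with $c_0$ small, gives $\|\phi_j\|_2\le\epsilon$ and $|E[\beta\phi_j]|\ge\Delta/2$ for large $j$.

The modified response probabilities $P_{(j)}=P_11_{F_j^c}+\frac121_{F_j}$ converge to $P_0$ weak-* in $L_\infty(q)$. Fix a procedure, and condition on its auxiliary randomization. Under response probabilities $P$, an event $B$ has probability
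$$
\sum_{y\in\{0,1\}^n}\int 1_B\,\prod_{i}\pi_i(x_i\mid\text{past})\,\prod_iP(x_i)^{y_i}\{1-P(x_i)\}^{1-y_i}\,dq^n .
$$
For each $y$, the first product is integrable and does not involve $P$. With $P=P_{(j)}$, the second product is bounded and converges weak-* in $L_\infty(q^n)$, because sums of product functions are dense in $L_1(q^n)$. Hence the probability of $B$ converges to its value under model 0. By bounded convergence this also holds unconditionally.

Take $B=\{|(\hat\theta-\theta^\circ)'\theta^\circ|\le\Delta/4\}$. Either $B^c$ has probability at least $1/2$ under model 0, or $B$ has probability at least $1/2$ under the modified model for large $j$. In either case some model in $\mathcal N(\epsilon)$ has risk at least $\Delta^2/(32|\theta^\circ|^2)$. □

**Proof of Theorem 1.** Throughout, $A=\{t\le T,\ |f|\le T\}$ and $b_A=E[fh;A]$.

*Upper bound in (i).* Take $S'=\{T'<t\le T''\}$ and $w=ht1_{S'}/E[h^2;S']$. Then
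$$
E[wD]=1,\qquad \|gw\|_2=E[h^2;S']^{-1/2},\qquad \|w\sigma\|_1\le\sup_{t>T'}\frac{\sigma}{|D|}.
$$
The supremum tends to $\sigma_\infty$ as $T'\to\infty$. Fix $\tau$ and $\zeta>0$, and make three choices in turn.

- Choose $T$ so that $\tau\|f1_{A^c}\|_2\le\zeta$ and, if $\gamma^\circ>0$, $|b_A-E[fh]|\le\zeta$.
- Choose $T'$ so that $|b_A|\sup_{t>T'}\sigma/|D|\le\sigma_\infty|b_A|+\zeta$.
- Choose $T''$ so that $\tau|b_A|\,\|gw\|_2\le\zeta$. This is possible because $E[h^2]=\infty$.

Since $|f|t\sigma/\kappa=\sqrt{s/\alpha}$, we get $\|a\sigma\|_1\le\sqrt V+C\zeta$. By (4), $\tau\|\kappa ga-f\|_2\le2\zeta$. Both $a$ and $a/\sigma$ are bounded and do not depend on $n$. Lemma 1 now gives
$$
\limsup_n nR_n^{\rm act}(\tau/\sqrt n)\le(\sqrt V+C\zeta)^2+C\zeta^2 .
$$
Let $\zeta\to0$.

*Lower bound in (i).* We use the van Trees inequality (Gill and Levit, 1995). Let $v\in\mathbb R^d$ have a smooth prior density on a cube, vanishing on the boundary, with information matrix $J$. Let the data have a smooth likelihood with information $I(v)$. Then the Bayes risk for a smooth target $\theta(v)\in\mathbb R^d$ is at least
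$$
\frac{\{\mathbb E\,{\rm div}\,\theta(v)\}^2}{\mathbb E\,{\rm tr}\,I(v)+{\rm tr}\,J}.
$$
On a cube of side $\varrho$ one can have ${\rm tr}\,J=C/\varrho^2$. For any procedure the score is a sum of $n$ martingale differences, one for each label, so the information of the labels adds.

Let $e=f/|f|$ and $e_\infty=b_A/|b_A|$, with $0/0=0$. For small $v$, put $\gamma_v=\gamma^\circ+\sigma_\infty e_\infty'v$. Put $\eta_v=\beta$ off $A$, and define $\eta_v$ on $A$ by
$$
H_{\gamma_v}(\eta_v)=P_\circ+\sigma e'v .
$$
Since $\beta$ is bounded on $A$, this is well defined and smooth in $v$, uniformly in $x$. The model lies in $\mathcal N(C_A|v|)$, where $C_A$ denotes constants depending on $A$. On $A$ the gradient of $\eta_v$ at $v=0$ is $(t\sigma e+h\sigma_\infty e_\infty)/\kappa$. Hence
$$
{\rm div}\,\theta(0)=E[\sqrt{s/\alpha};A]+\sigma_\infty|b_A|/\kappa=:c_A .
$$

The trace of the information in one label is at most $1+C_A|v|$ at every $x$. On $A$ this is immediate. Off $A$ the trace is zero if $\gamma^\circ=0$, and otherwise is at most $\sigma_\infty^2/\{\gamma_v(1-\gamma_v)\}$. Take a cube centred at $0$ with side a small multiple of $\epsilon$. For large $T$ and then small $\epsilon$, we obtain
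$$
nR_n^{\rm act}(\epsilon)\ge\frac{(c_A-C_A\epsilon)^2}{1+C_A\epsilon+C_A/\tau^2}. \tag{A.1}
$$
So $\mathcal L^{\rm act}\ge c_A^2$. If $E\sqrt{s/\alpha}<\infty$ then $c_A^2\to V$ as $T\to\infty$, which completes (i).

*(ii)* If $E\sqrt{s/\alpha}=\infty$ then $c_A\to\infty$. If $E[h^2]<\infty$, take Pair II with $T=\infty$ and $\delta$ a small multiple of $\epsilon$. By Lemma 2 it is admissible, $\Delta\ge c\epsilon$, and $P_0=P_1$ everywhere. The two-point bound gives $R_n^{\rm act}(\epsilon)\ge c\epsilon^2$.

*(iii)* Suppose first that $E[s/\alpha]=\infty$. Apply the van Trees inequality with $\gamma_v=\gamma^\circ$ and $\eta_v=\beta+\alpha^{-1}f'v\,1_A$. At $v=0$, both ${\rm div}\,\theta$ and the trace of the information in one passive observation equal $E[s/\alpha;A]$. As before, $\mathcal L^{\rm pas}\ge E[s/\alpha;A]$, which tends to infinity with $T$.

Now suppose that $E[s/\alpha]<\infty$. Then $E[\sigma^{-2}]<\infty$. This is obvious if $\gamma^\circ>0$. If $\gamma^\circ=0$, then (1) gives $\sigma^{-2}\le C(1+|\beta|)^2/\alpha$. This is bounded where $|\beta|\le1$, and is at most $Cs/\alpha$ elsewhere.

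Given $z>0$, choose $T\ge T_0$ with $z^2E[\sigma^{-2};t>T]\le1$, and take Pair II with $\delta=z/\sqrt n$. It is admissible for large $\tau$ and $n$. Since $P_1=P_\circ$ on $S$, the divergence for a passive procedure is at most $n\delta^2E[\sigma^{-2};S]\le1$. Thus $\mathcal L^{\rm pas}\ge cz^2$, with $c$ independent of $z$. Let $z\to\infty$. □

**Proof of Theorem 2.** (i) Put $T=\tau$, $S=\{t>T\}$ and $r=\epsilon/\sqrt\tau$, so that $r^2=\epsilon/\sqrt n$.

If $m\ge1/\tau$, take Pair I with $z=\epsilon/(2\sqrt m)$. Then $\Delta\ge r/2$ and $nm\omega^2=1/4$. If $m<1/\tau$, Lemma 2(iii) gives a Pair II with $\Delta\ge cr$ and $nm\omega^2\le nr^2/\tau=1$. In both cases Lemma 3(i) applies.

(ii) Fix $\zeta\in(0,1/2)$. By (A1) and Hölder's inequality, for every set $S$,
$$
E[\beta^2;S]\le C_\zeta\,q(S)^{1-\zeta}. \tag{A.2}
$$
Put $T=\epsilon^{-2/3}$ and $r=\epsilon^{4/3+\zeta}$.

If $q(t>T)\ge\epsilon^{2/3}$, choose $S\subset\{t>T\}$ of mass $\epsilon^{2/3}$, and take Pair I with $z=rT$. Then $\|\phi\|_2=\epsilon^{1+\zeta}$, $\omega=r$ and $\Delta\ge r$. Otherwise Lemma 2(iii) gives a Pair II with $m<\epsilon^{2/3}$, $\omega\le r$ and $\Delta\ge cr$.

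In both cases (A.2) gives $\omega E[\beta^2;S]\le C_\zeta\epsilon^{2+\zeta/3}$. So (5) holds for small $\epsilon$, and $R_n^{\rm act}(\epsilon)\ge c\epsilon^{8/3+2\zeta}$ for all $n$. Since $\zeta$ is arbitrary, (ii) follows. □

**Proof of Theorem 3.** Write $\lesssim$ and $\approx$ for relations that hold up to factors $n^{o(1)}$. Every level $T$ below is of the order of a positive power of $n$, and $S=\{t>T\}$. By (A2), integration by parts and (A.2),
$$
m\approx T^{-\lambda},\qquad E[t^j;t\le T]\lesssim T^{\max(j-\lambda,0)}\ \ (j=1,2),\qquad E[\beta^2;S]\lesssim T^{-\lambda}. \tag{A.3}
$$
First let $\lambda<2$, and put
$$
\mu=\min(\lambda,2-\lambda),\qquad T_1=\tau,\qquad T_2=\tau^{2/(2-\lambda)},\qquad T_3=\epsilon^{-2/(2+\lambda)} .
$$
The first two rows of the table are equivalent to
$$
R_n^{\rm pas}\approx\epsilon^2\min(T_1,T_3)^{-\mu},\qquad R_n^{\rm act}\approx\epsilon^2\min(T_2,T_3)^{-\mu}. \tag{A.4}
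$$

*Upper bounds.* Use (2) and (8), with $T\le T_3$. By (A.3),
$$
|E[fh;A]|\le E[|f|t;A]\lesssim T^{1-\lambda/2-\mu/2},\qquad \|f1_{A^c}\|_2\le\ell\sqrt m+n^{-1}\lesssim T^{-\lambda/2}.
$$
Since $|D|\ge c$ and $g<1/T$ on $S$,
$$
\|w\|_1\le C,\qquad \|w\|_2\lesssim T^{\lambda/2},\qquad \|w\|_\infty\lesssim T^\lambda,\qquad \|gw\|_2\lesssim T^{\lambda/2-1}.
$$
Also $\|ft1_A\|_2\lesssim T^{1-\lambda/2}$ and $\|ft1_A\|_\infty\lesssim T$. Using $\mu\le\lambda$, we obtain
$$
\begin{aligned}
\|\kappa ga-f\|_2&\lesssim T^{-\mu/2}, & \|a\|_\infty&\lesssim T^{1+\lambda/2-\mu/2},\\
\|a\|_2&\lesssim T^{1-\mu/2}, & \|a\|_1&\lesssim T^{1-\lambda/2-\mu/2}.
\end{aligned}
$$
As $T\le T_3$, we have $\epsilon\|a\|_\infty\lesssim T^{-\mu/2}$. Recall that $\sigma\ge\sigma_\infty>0$. Lemma 1 therefore bounds the passive and active risks, respectively, by
$$
\epsilon^2T^{-\mu}\{1+T^2/\tau^2\}\,n^{o(1)}\qquad\text{and}\qquad\epsilon^2T^{-\mu}\{1+T^{2-\lambda}/\tau^2\}\,n^{o(1)} .
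$$
Take $T=\min(T_1,T_3)$ in the first and $T=\min(T_2,T_3)$ in the second.

*Lower bounds.* If $\lambda\le1$, take Pair I with $z=\epsilon/(2\sqrt m)$. If $\lambda>1$, take Pair II with $\delta\approx\epsilon T^{\lambda/2-1}$. By Lemma 2(ii) and (A.3), the factor $n^{o(1)}$ in $\delta$ can be chosen to make this pair admissible. In both cases $\Delta\gtrsim\epsilon T^{-\mu/2}$ and $\omega\approx\epsilon T^{\lambda/2-1}$. Hence
$$
nm\omega^2\approx(T_1/T)^2,\qquad n\omega^2\approx(T_2/T)^{2-\lambda},\qquad \omega E[\beta^2;S]\lesssim\epsilon T^{-1-\lambda/2}=\epsilon^2(T_3/T)^{1+\lambda/2}.
$$
The last quantity is also $o(\Delta)$, and $\omega\to0$. Fix $\zeta>0$. For large $n$, parts (i), (ii) and (iii) of Lemma 3 apply at $T=T_1n^\zeta$, $T_2n^\zeta$ and $T_3n^\zeta$ respectively. Each gives a risk $\gtrsim\epsilon^2T^{-\mu}$. Letting $\zeta\to0$, and using $R_n^{\rm pas}\ge R_n^{\rm act}$, proves (A.4).

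*The case $\lambda\ge2$.* Take Pair II with $T=1/\epsilon$. By (A.3) it is admissible for some $\delta\approx\epsilon$, and $\omega E[\beta^2;S]\lesssim\epsilon^3$. Lemma 3(iii) gives $R_n^{\rm act}\gtrsim\epsilon^2$, which matches the trivial upper bound.

*(ii)* Divergence for $u<(2+\lambda)/8$ follows from (i). Let $u>(2+\lambda)/8$. Condition (7) holds, and (A.1) gives $\liminf_n nR_n^{\rm act}\ge V$.

For the upper bound take $T=T_3$. The bias term of Lemma 1 is $\lesssim\epsilon^{8/(2+\lambda)}$, and so is $o(1/n)$. Also $\epsilon\|a/\sigma\|_\infty\to0$. Finally, dominated convergence gives
$$
\|a\sigma\|_1\le E\sqrt{s/\alpha}+\kappa^{-1}|E[fh;A]|\,\sup_S\frac{\sigma}{|D|}\to\sqrt V . \qquad\square
$$

**Proof of Corollary 1.** Write $\xi=(\theta,\gamma)$ and $P_\xi=H_\gamma(f'\theta)$. The map $\xi\mapsto P_\xi\in L_2(q)$ is Lipschitz, and its derivative at the centre $\xi^\circ$ is $(\kappa gf,-D)$. These $d+1$ functions are linearly independent, because $M_q=I$ and $h=D/g\notin L_2(q)$. Compactness and the uniqueness assumption then give
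$$
\|P_\xi-P_\circ\|_2\ge c|\xi-\xi^\circ|\qquad\text{on }K .
$$

The excess loss $(Y-P_\xi)^2-(Y-P)^2$ is bounded by 1 in absolute value. Its mean is $\|P_\xi-P\|_2^2$, and its variance is at most four times its mean. Apply Bernstein's inequality and a union bound over the net. With probability at least $1-n^{-2}$,
$$
\|P_{\tilde\xi}-P\|_2^2\le C\Bigl\{\min_{\xi\in\text{net}}\|P_\xi-P\|_2^2+\frac{\log n}{n_0}\Bigr\}\le C\epsilon^2 ,
$$
uniformly on $\mathcal N(\epsilon)$. On this event $|\tilde\xi-\xi^\circ|\le C\epsilon$. Because of the final projection, its complement contributes $O(n^{-2})$ to the risk.

Condition on any such $\tilde\xi$, and use tildes for quantities computed from it. For large $n$ the true model lies within radius $\epsilon\log n\approx\epsilon$ of the new centre, so Lemma 1 applies.

On $\{|f|\le\ell\}$, (1) gives $|\log(\tilde t/t)|\le C\epsilon\ell^2\to0$, and $\tilde\sigma/\sigma\to1$ uniformly. The complementary set has mass at most $n^{-2}$. Hence $q(\tilde t>T)\approx T^{-\lambda}$ at the levels used for Theorem 3, and $E[\tilde t^j;\tilde A]\le CE[t^j;t\le2T]$ for $j=1,2$. All the norm bounds in the upper-bound proof therefore persist.

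When $\lambda>1$, dominated convergence with dominating function $C|f|t$ also gives $\limsup\|\tilde a\tilde\sigma\|_1\le\sqrt V$. These statements hold along every sequence of such $\tilde\xi$, hence uniformly. The grid contains a level within a factor 2 of the one used for Theorem 3, and the selected level has a bound no larger. Since $(n-n_0)/n\to1$, the corollary follows. □
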